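# MINIMAX ERROR OF UNROLLED PROXIMAL NETWORKS IN DEPTH AND NUMBER OF PIECES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prior shared by many tasks can be meta-learned by unrolling $K$ steps of proximal gradient descent and replacing the proximal operator with learnable piecewise linear functions of $C$ pieces. Zhang & Giannakis (2024) bounded the resulting error by summing the errors of the individual steps. For convex problems their argument yields $K/C$ for Lipschitz proximal operators and $K/C^2$ for smooth ones. This paper improves both bounds and determines the minimax error up to constant factors, once the dimension is at least logarithmic in $K$. For Lipschitz operators the rate is $\sqrt K/C$. For smooth operators it is $\min\{K/C^2,\sqrt K/C^{3/2}\}$ if all steps use the same knots, and $\sqrt K/C^2$ if the knots may change from step to step. The last rate extends to non-smooth operators whose derivative has bounded variation. Matching upper and lower bounds are also proved for contractive and for non-convex problems.

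## 1 INTRODUCTION

A handful of samples is rarely enough to fit a large model. Meta-learning makes up for the shortage with a prior extracted from related tasks. In optimization-based methods this prior is often just a common initialization (Finn et al., 2017), which acts approximately as the mean of a Gaussian (Grant et al., 2018).

Richer priors can be obtained by algorithm unrolling (Gregor & LeCun, 2010). MetaProxNet, due to Zhang & Giannakis (2024), henceforth ZG, unrolls $K$ steps of proximal gradient descent (PGD). Each coordinate of each proximal step is a piecewise linear function (PLF) with $C$ pieces. The main guarantee of ZG is that this network reproduces PGD under the unknown optimal prior with error $\mathcal O(1/C^2)$ if the proximal operator is smooth, and $\mathcal O(1/C)$ if it is Lipschitz. These are the best bounds known to us for this architecture.

Two questions remain. The hidden constants come from a triangle inequality over the steps, and it is unclear whether errors can really accumulate this way. Further, the tightness argument of ZG concerns a single step, and does not exclude that later steps repair the errors of earlier ones. We answer both questions through three contributions.

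i) For the uniform knots used by ZG, we show that the *squared* errors of the steps can be summed. This saves a factor of up to $\sqrt K$ with no change to the network.

ii) For step-dependent knots, we construct PLFs that attain the same saving together with the rate $1/C^2$. They are valid proximal operators, and the target operator need not be differentiable.

iii) We prove matching lower bounds for the whole $K$-step network, however its steps cooperate.

For convex losses and regularizers, the results are as follows. Every rate is capped at a constant.

| Proximal operator | Knots | Argument of ZG | Minimax rate (this paper) |
|---|---|---|---|
| Lipschitz | any | $K/C$ | $\sqrt K/C$ |
| smooth | uniform, or shared across steps | $K/C^2$ | $\min\{K/C^2,\ \sqrt K/C^{3/2}\}$ |
| smooth | step-dependent | $K/C^2$ | $\sqrt K/C^2$ |

## 2 PROBLEM SETUP

A task $t$ is described by a differentiable training loss $\mathcal L_t$ on $\mathbb R^d$, with gradient step $F_t(\boldsymbol\theta):=\boldsymbol\theta-\alpha\nabla\mathcal L_t(\boldsymbol\theta)$. The prior is a regularizer $\mathcal R$ common to all tasks, with proximal operator
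$$p(\mathbf z):=\operatorname*{argmin}_{\boldsymbol\theta}\ \tfrac1{2\alpha}\|\boldsymbol\theta-\mathbf z\|_2^2+\mathcal R(\boldsymbol\theta).$$
As in ZG, coordinates are shifted so that the initialization is $\mathbf 0$. Starting from $\boldsymbol\theta_t^0=\check{\boldsymbol\theta}_t^0=\mathbf 0$, exact PGD and the unrolled network compute
$$\mathbf z_t^k=F_t(\boldsymbol\theta_t^{k-1}),\quad \boldsymbol\theta_t^k=p(\mathbf z_t^k),\qquad\qquad \check{\mathbf z}_t^k=F_t(\check{\boldsymbol\theta}_t^{k-1}),\quad \check{\boldsymbol\theta}_t^k=q^k(\check{\mathbf z}_t^k).$$
Here $q^k$ acts coordinatewise. Each $q_i^k:\mathbb R\to\mathbb R$ is a continuous PLF with at most $C$ pieces, whose breakpoints are called knots. The error of the network $\boldsymbol\Psi:=\{q_i^k\}$ on task $t$ is
$$\mathrm{err}_t(\boldsymbol\Psi):=d^{-1/2}\,\|\boldsymbol\theta_t^K-\check{\boldsymbol\theta}_t^K\|_2 .$$

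A scalar map is a proximal operator exactly when it is nondecreasing (Gribonval & Nikolova, 2020). We therefore consider three nested classes of networks with nondecreasing PLFs:

- *uniform* networks, whose knots lie on the grid $(2c/C-1)A$, $c=1,\dots,C-1$;
- *shared* networks, in which each coordinate has one set of $C-1$ knots for all steps, while the values at the knots may depend on the step;
- *free* networks, whose knots are arbitrary.

The model of ZG allows free knots, while their theorems use uniform ones. Networks with tied weights are shared.

**Assumption 2.1.** The operator $p$ acts coordinatewise, and each $p_i$ is $L$-Lipschitz on $[-A,A]$.

**Assumption 2.2.** Each $F_t$ is $\gamma$-Lipschitz, and $\mathbf z_t^k\in[-A,A]^d$ for $k=1,\dots,K$.

**Assumption 2.3** (Smooth case only). Each $p_i'$ is $G_1$-Lipschitz on $[-A,A]$.

These correspond to Assumptions 3.1 and A.1–A.4 of ZG, except that $\check{\mathbf z}_t^k$ need not stay in the box. As there, the Lipschitz property of $F_t$ is applied only to pairs of iterates. If $\nabla\mathcal L_t$ is $G_2$-Lipschitz, one can take $\gamma=1+\alpha G_2$, which is at most $3$ for the usual step sizes $\alpha\le 2/G_2$. For such step sizes, a convex loss gives $\gamma=1$. A convex regularizer gives $L=1$.

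Define
$$\rho:=L\gamma,\qquad S_K:=\sum_{j=0}^{K-1}\rho^j,\qquad Q_K:=\Big(\sum_{j=0}^{K-1}\rho^{2j}\Big)^{1/2}.$$
In this notation, the explicit forms of the two theorems of ZG (their equations (54) and (46)) are
$$\mathrm{err}_t\le AL\,\frac{S_K}{C}\quad\text{(Lipschitz)},\qquad\quad \mathrm{err}_t\le\frac{G_1A^2}{2}\,\frac{S_K}{C^2}\quad\text{(smooth)}.\tag{1}$$
ZG state (1) with $\gamma=1+\alpha G_2$. Their proof works for any valid $\gamma$, and we compare against this stronger version.

## 3 SHARP ERROR BOUNDS FOR UNROLLED PLFS

This section gives two constructions and then shows that they are optimal. The proofs are in Apps. A–C.

### 3.1 UNIFORM KNOTS

The first theorem concerns the same network that underlies (1).

**Theorem 3.1** (Uniform knots). *Let Assumptions 2.1 and 2.2 hold, and let every $q_i^k$ interpolate $p_i$ at the points $(2c/C-1)A$, $c=0,\dots,C$. Then, for all tasks,*
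$$\mathrm{err}_t\le\frac{2AL}{\sqrt{11}}\,\frac{Q_K}{C}.\tag{2}$$
*If Assumption 2.3 also holds, then*
$$\mathrm{err}_t\le\min\Big\{\frac{G_1A^2}{2}\,\frac{S_K}{C^2},\ \ \sqrt{2LG_1A^3}\,\frac{Q_K}{C^{3/2}}\Big\}.\tag{3}$$

Bound (2) is smaller than its counterpart in (1) for every $K$, $C$ and $\rho$. The ratio is of order $\sqrt K$ whenever $|\rho-1|=\mathcal O(1/K)$, and it is already $3.7$ for $K=5$ and $\rho=1$. The reason is that a coordinate acquires no new error once its exact and approximate inputs are separated by a grid point.

### 3.2 STEP-DEPENDENT KNOTS

In (3), the better dependence on $K$ costs a factor $\sqrt C$. This cost disappears if the knots vary across steps, because the approximation can then be made nearly unbiased.

**Theorem 3.2** (Free knots). *Let Assumptions 2.1 and 2.2 hold, let $C\ge5$, and let each $p_i'$ have total variation at most $V>0$ on $[-A,A]$. Put*
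$$\Delta:=\frac{AV\,Q_K}{\lfloor C/5\rfloor^2}.$$
*For every distribution $\mu$ of tasks, there is a free network with all slopes in $[0,L]$ such that*
$$\mathbb E_{t\sim\mu}\exp\big(d\,\mathrm{err}_t^2/\Delta^2\big)\le e^{1.1d}.\tag{4}$$
*In particular, $\mathbb E_{t\sim\mu}\mathrm{err}_t^2\le1.1\Delta^2$. For any $T$ tasks, a single network achieves*
$$\max_{t\le T}\mathrm{err}_t\le\Delta\sqrt{1.1+(\ln T)/d}.$$

Assumption 2.3 gives $V\le2AG_1$. The theorem also covers operators with kinks, such as soft thresholding, for which (1) offers only $S_K/C$. The number of tasks does not affect the order of the bound as long as $T\le e^d$.

### 3.3 MINIMAX RATES

A lower bound must require one network to serve many tasks. For a single task, a constant last PLF already has zero error. For a class $\mathcal N$ of networks, we therefore define
$$\mathcal E(\mathcal N):=\sup_{p,\mu}\ \inf_{\boldsymbol\Psi\in\mathcal N}\ \big(\mathbb E_{t\sim\mu}\,\mathrm{err}_t(\boldsymbol\Psi)^2\big)^{1/2}.$$
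We write $\mathcal E_{\rm Lip}$ when the supremum is over operators and task distributions satisfying Assumptions 2.1 and 2.2. We write $\mathcal E_{\rm sm}$ when Assumption 2.3 is added. Note that the network is chosen with full knowledge of $p$ and $\mu$.

**Theorem 3.3** (Minimax error). *Let $K,C\ge1$, $0<\gamma\le3$ and $d\ge4\ln(2K)+1$. Up to factors that depend only on $A$, $L$ and $G_1$,*
$$\mathcal E_{\rm Lip}(\text{uniform})\asymp\mathcal E_{\rm Lip}(\text{free})\asymp\min\Big\{1,\frac{Q_K}{C}\Big\},\tag{5}$$
$$\mathcal E_{\rm sm}(\text{uniform})\asymp\mathcal E_{\rm sm}(\text{shared})\asymp\min\Big\{1,\frac{S_K}{C^2},\frac{Q_K}{C^{3/2}}\Big\},\tag{6}$$
$$\mathcal E_{\rm sm}(\text{free})\asymp\min\Big\{1,\frac{Q_K}{C^2}\Big\}.\tag{7}$$
*The lower bounds in (5) and (7) remain true if non-monotone PLFs are allowed.*

For $\rho=1$, the theorem determines how many pieces a small error $\epsilon$ requires. Lipschitz operators need $C\asymp\sqrt K/\epsilon$, whereas (1) asks for $K/\epsilon$. Smooth operators with free knots need $C\asymp K^{1/4}\epsilon^{-1/2}$, whereas (1) asks for $K^{1/2}\epsilon^{-1/2}$.

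The theorem also shows which kind of weight untying matters in the worst case. The network of Theorem 3.1 is tied, so untying the values at shared knots does not improve the rate. Untying the knots does. Finally, for fixed $\rho>1$, both $S_K$ and $Q_K$ are of order $\rho^K$, so the exponential growth in (1) is unavoidable.

## 4 CONCLUSIONS AND OUTLOOK

The minimax error of PLF-based unrolled PGD was determined jointly in the depth, the number of pieces and the expansion factor $\rho$. Plain interpolation is optimal for Lipschitz operators, and among shared networks for smooth ones. Step-dependent knots give a strictly better rate in the smooth case.

Open directions include i) discontinuous proximal operators; ii) the lower bound (6) for non-monotone PLFs; and iii) whether meta-training finds networks as good as those of Theorem 3.2.

## REFERENCES

Y. Atchadé, X. Liu, Q. Zhu. A statistical perspective on algorithm unrolling models for inverse problems. *JMLR*, 26, 2025.

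M. Connolly, N. Higham, T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM J. Sci. Comput.*, 43, 2021.

R. DeVore. Nonlinear approximation. *Acta Numerica*, 7, 1998.

C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 53, 2006.

E. Grant, C. Finn, S. Levine, T. Darrell, T. Griffiths. Recasting gradient-based meta-learning as hierarchical Bayes. *ICLR*, 2018.

K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

R. Gribonval, M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vision*, 62, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

U. Kamilov, H. Mansour. Learning optimal nonlinearities for iterative thresholding algorithms. *IEEE Signal Process. Lett.*, 23, 2016.

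G. Lauga, S. Vaiter. Characterizations of inexact proximal operators. arXiv:2602.02022, 2026.

A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

M. Unser, A. Goujon, S. Ducotterd. Controlled learning of pointwise nonlinearities in neural-network-like architectures. arXiv:2408.13114, 2024.

G. Xu, J. Li, J. Tang. A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch. arXiv:2601.09831, 2026.

Y. Zhang, G. B. Giannakis. Meta-learning priors using unrolled proximal networks. *ICLR*, 2024.

## A PROOF OF THEOREM 3.1

The key step is to compare the operator and its interpolant at two different inputs.

**Lemma A.1.** *Let $p$ be nondecreasing and $L$-Lipschitz on $[-A,A]$. Let $q$ interpolate $p$ linearly at nodes that include $\pm A$ and have spacing at most $h$, with the outer pieces continued to $\mathbb R$. For $x\in[-A,A]$ and $y\in\mathbb R$,*
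$$|p(x)-q(y)|^2\le L^2|x-y|^2+L^2h^2/11.\tag{8}$$
*If $p'$ is $G_1$-Lipschitz, then also*
$$|p(x)-q(y)|\le L|x-y|+G_1h^2/8,\qquad |p(x)-q(y)|^2\le L^2|x-y|^2+LG_1h^3/4.\tag{9}$$

*Proof.* The function $q$ is $L$-Lipschitz. If a node $\zeta$ lies between $x$ and $y$, endpoints included, then
$$|p(x)-q(y)|\le|p(x)-p(\zeta)|+|q(\zeta)-q(y)|\le L|x-y|,$$
and all claims follow.

Otherwise $x$ and $y$ lie in the same cell. To prove (8), rescale so that the cell is $[0,1]$, $L=1$, $p(0)=0$ and $q(y)=sy$ with $s\in[0,1]$. Since $\max\{0,x-1+s\}\le p(x)\le\min\{x,s\}$, we have $|p(x)-sx|\le s(1-s)$. Cauchy–Schwarz with the unit vector $(s,\sqrt{1-s^2})$ gives
$$|p(x)-q(y)|^2\le\big(s|x-y|+s(1-s)\big)^2\le|x-y|^2+\frac{s^2(1-s)}{1+s}.$$
The last term is largest at $s=(\sqrt5-1)/2$, where it equals $s^5<1/11$.

The first part of (9) follows from the classical interpolation bound $|p(y)-q(y)|\le G_1h^2/8$ (Lemma A.6 of ZG). Within one cell, both $|p(x)-q(y)|$ and $L|x-y|$ are at most $Lh$. The difference of their squares is therefore at most $(G_1h^2/8)(2Lh)$. □

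*Proof of Theorem 3.1.* Let $D_k:=\|\boldsymbol\theta_t^k-\check{\boldsymbol\theta}_t^k\|_2^2$ and $h=2A/C$. Assumption 2.2 gives $\|\mathbf z_t^k-\check{\mathbf z}_t^k\|_2^2\le\gamma^2D_{k-1}$. Summing (8) over the coordinates yields
$$D_k\le\rho^2D_{k-1}+dL^2h^2/11,\qquad D_0=0,$$
which proves (2). The second part of (9) gives the second term of (3) in the same way. The first part of (9) gives $\sqrt{D_k}\le\rho\sqrt{D_{k-1}}+\sqrt d\,G_1h^2/8$, which is the recursion of ZG and yields the first term. □

## B PROOF OF THEOREM 3.2

We first write a PLF with many pieces as an average of PLFs with five pieces.

**Lemma B.1.** *Let $f$ be a continuous PLF on $[0,h]$ whose slopes lie in $[0,L]$ and have total variation $V_0<L$. There is a random continuous PLF $q$, with finitely many possible outcomes, such that $\mathbb Eq=f$. Every outcome has at most five pieces, has slopes in $[0,L]$, agrees with $f$ at $0$ and $h$, and lies within $V_0h/4$ of the chord of $f$.*

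*Proof.* List the maximal pieces, with lengths $w_j$ and slopes $s_j$, so that $s_j\ne s_{j+1}$. Call a piece *movable* if $0<s_j<L$. If at least three pieces are movable, there is a vector $\mathbf u\ne\mathbf 0$ supported on the movable pieces with
$$\sum_jw_ju_j=0,\qquad\sum_j\operatorname{sgn}(s_{j+1}-s_j)(u_{j+1}-u_j)=0.$$

Keep the value at $0$, and replace the slopes by $\mathbf s+\lambda\mathbf u$. Let $\lambda_-<0<\lambda_+$ be the first values, in each direction, at which two adjacent slopes meet or a movable slope reaches $\{0,L\}$. Both are finite. For $\lambda\in[\lambda_-,\lambda_+]$, the first equation preserves the value at $h$, and the second preserves the total variation of the slopes. Draw $\lambda\in\{\lambda_-,\lambda_+\}$ with mean zero. This preserves the mean of the function.

Each such move lowers the number of pieces plus the number of movable pieces. After boundedly many moves, at most two pieces are movable. Since $V_0<L$, the slopes $0$ and $L$ cannot both occur. Thus no two immovable pieces are adjacent, and there are at most five pieces.

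Finally, if $\zeta_j$ are the knots of $q$, then $q$ minus its chord equals
$$-\sum_j(s_{j+1}-s_j)\,\frac{\min\{z,\zeta_j\}\,(h-\max\{z,\zeta_j\})}{h},$$
and each fraction lies in $[0,h/4]$. □

Put $N:=\lfloor C/5\rfloor$, $\varepsilon:=AV/(2N^2)$ and $\beta:=16/11$. The next lemma controls a single step.

**Lemma B.2.** *For each $i$, there is a random PLF $q$ with finitely many outcomes, at most $C$ pieces and slopes in $[0,L]$, with the following property. For $x\in[-A,A]$, $y\in\mathbb R$ and $0\le2\lambda\varepsilon^2<1$,*
$$\mathbb Ee^{\lambda|p_i(x)-q(y)|^2}\le(1-2\lambda\varepsilon^2)^{-1/2}\exp\Big(\frac{\lambda\,(L^2|x-y|^2+\beta\varepsilon^2)}{1-2\lambda\varepsilon^2}\Big).\tag{10}$$

*Proof.* The measure $dz/(2A)+|p_i''|/V$ has mass at most $2$ on $(-A,A)$. Cutting at its quantiles gives at most $N$ open cells, each of mass at most $2/N$. Let cell $j$ have length $h_j$, and let $p_i'$ have variation $V_j$ inside it. The AM–GM inequality gives $h_jV_j\le2AV/N^2=4\varepsilon$.

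If $V_j\ge L$, let $q$ be the chord of $p_i$ on the cell. In this case $Lh_j\le4\varepsilon$.

If $V_j<L$, interpolate $p_i$ on a subgrid of the cell with spacing at most $4\varepsilon/L$. The slopes of this interpolant are averages of $p_i'$ over consecutive intervals, so their total variation is at most $V_j$. Apply Lemma B.1 to it.

Continue the outer pieces to $\mathbb R$. The resulting $q$ is continuous, has at most $5N$ pieces, and agrees with $p_i$ at $\pm A$. Hence, if $|y|>A$, we have $|p_i(x)-q(y)|\le L|x-y|$ surely, and (10) holds.

If $|y|\le A$, write $q(y)-p_i(x)=u+\xi$ with $u:=\mathbb Eq(y)-p_i(x)$. On $[-A,A]$, the function $\mathbb Eq$ interpolates $p_i$ with spacing at most $4\varepsilon/L$. So (8) gives $u^2\le L^2|x-y|^2+\beta\varepsilon^2$. The variable $\xi$ is centered and lies in an interval of length $2\varepsilon$. By Hoeffding's lemma (Hoeffding, 1963), $\mathbb Ee^{s\xi}\le e^{s^2\varepsilon^2/2}$ for all real $s$. With $Z$ an independent standard Gaussian,
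$$\mathbb Ee^{\lambda(u+\xi)^2}=\mathbb Ee^{\sqrt{2\lambda}Z(u+\xi)}\le\mathbb Ee^{\sqrt{2\lambda}Zu+\lambda\varepsilon^2Z^2}=(1-2\lambda\varepsilon^2)^{-1/2}\exp\Big(\frac{\lambda u^2}{1-2\lambda\varepsilon^2}\Big).\qquad\square$$

*Proof of Theorem 3.2.* Draw all $q_i^k$ independently from Lemma B.2. Fix a task, and let $M_k(\lambda):=\mathbb Ee^{\lambda D_k}$. Conditionally on the first $k-1$ steps, $\check{\mathbf z}_t^k$ is fixed and the coordinates of $q^k$ are independent. With $\lambda':=\lambda/(1-2\lambda\varepsilon^2)$, inequality (10) gives
$$M_k(\lambda)\le(1-2\lambda\varepsilon^2)^{-d/2}\,e^{\beta d\lambda'\varepsilon^2}\,M_{k-1}(\rho^2\lambda').$$
Since $Q_k^2=1+\rho^2Q_{k-1}^2$ with $Q_0=0$,
$$(1-2\lambda\varepsilon^2)\,(1-2\rho^2\lambda'\varepsilon^2Q_{k-1}^2)=1-2\lambda\varepsilon^2Q_k^2.$$
Induction on $k$ now shows, whenever $0\le2\lambda\varepsilon^2Q_k^2<1$, that
$$M_k(\lambda)\le(1-2\lambda\varepsilon^2Q_k^2)^{-d/2}\exp\Big(\frac{\beta d\lambda\varepsilon^2Q_k^2}{1-2\lambda\varepsilon^2Q_k^2}\Big).$$

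Take $k=K$ and $\lambda=1/(4\varepsilon^2Q_K^2)=1/\Delta^2$. The right side becomes $2^{d/2}e^{8d/11}<e^{1.1d}$. The law of the network does not depend on the task. Averaging over $t\sim\mu$ therefore shows that some outcome satisfies (4).

The mean-square bound follows from Jensen's inequality. For $T$ tasks, take $\mu$ uniform, so that each exponential in (4) is at most $Te^{1.1d}$. □

## C PROOF OF THEOREM 3.3

The upper bounds follow from Theorems 3.1 and 3.2. In (7) with $C<5$, use (2). The cap holds because the constant network $q_i^k\equiv p_i(0)$ has error at most $AL$.

The lower bounds take two steps. We first build tasks on which exact PGD approaches a point $\mathbf a$, while the network stays away from it. We then perturb the loss near $\mathbf a$ in two opposite ways. The network cannot tell the two losses apart, but exact PGD accumulates their difference.

**Normalization.** It suffices to treat $A=L=1$ with $\rho$-Lipschitz gradient steps, and with $G_1$ replaced by $\tilde G:=AG_1/L$. Indeed, such an instance $(\tilde p,\tilde F)$ yields the instance $p(\mathbf z)=AL\,\tilde p(\mathbf z/A)$, $F(\boldsymbol\theta)=A\tilde F(\boldsymbol\theta/(AL))$, with all errors multiplied by $AL$. Constants below may depend on $\tilde G$ and on the upper bound $3L$ for $\rho$. Any gradient field $F=\nabla\Phi$ is the gradient step of the loss $(\frac12\|\boldsymbol\theta\|_2^2-\Phi)/\alpha$.

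Let $n:=\lfloor d/2\rfloor\ge2\ln(2K)$, and write $\boldsymbol\theta=(\mathbf x,\mathbf y)$ with $\mathbf x,\mathbf y\in\mathbb R^n$. If $d$ is odd, the remaining coordinate has $F=0$ and the identity operator, and is ignored. On $\mathbb R^n$ we use the inner product $\mathbf x^\top\mathbf x'/n$, with norm $|\cdot|$, and take gradients with respect to it. This changes neither Lipschitz constants nor the property of being a gradient field. Write $[u]_I$ for the projection of $u$ onto an interval $I$.

**The operator.** Let $h:=1/(96C)$. Parameters $g>0$ and $\sigma\in(0,1]$ with $gh\le\min\{1/2,\sigma\}$ will be chosen at the end. Put
$$\ell:=2^{-16}gh^2/\sigma\le2^{-16}h,\qquad\delta:=\ell/64.$$
On the $\mathbf y$-coordinates, the operator is the identity. On each $\mathbf x$-coordinate it is a function $p$ with $p(0)=0$, whose derivative is a triangular wave between $1-gh$ and $1$. Precisely, $p''$ equals $g$ and $-g$ alternately on the cells $[jh,(j+1)h]$. This $p$ is the proximal operator of the convex regularizer with $\alpha\mathcal R'(\theta)=p^{-1}(\theta)-\theta$.

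**The base tasks.** Independently for $i=1,\dots,n$, draw $b_i$ uniformly from $[1/4,3/4]$ and $\tau_i$ uniformly from $[-\ell,\ell]$. Set $a_i:=p(b_i)\ge1/8$ and
$$F^0_i(\mathbf x):=b_i+(1-\sigma)\,[x_i-a_i]_{[\tau_i-\ell,\,\tau_i+\ell]}.\tag{11}$$
The interval in (11) contains $0$. Hence $F^0(\mathbf a)=\mathbf b$, and $|F_i^0-b_i|\le2\ell(1-\sigma)$ everywhere.

**Lemma C.1.** *Fix a network. Suppose either that $\sigma=1$, in which case the PLFs need not be monotone, or that the network is shared. Let $\check{\mathbf x}^0=\mathbf 0$ and $\check{\mathbf x}^k=q^k(F^0(\check{\mathbf x}^{k-1}))$. With probability at least $1/2$, we have $|\check{\mathbf x}^k-\mathbf a|\ge\delta$ for all $k=0,\dots,K$.*

*Proof.* The case $k=0$ is clear. Fix $k\ge1$ and a coordinate, drop its index, and put $u_j:=\check x^j-a$. We will show that
$$\mathbb P(|u_k|\le2\delta)\le1/4.\tag{12}$$
We use the elementary fact that a quadratic $\Pi$ with $|\Pi''|=\Lambda>0$ satisfies
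$$\operatorname{length}\{|\Pi|\le\lambda\}\le4\sqrt{\lambda/\Lambda}.\tag{13}$$

The interval $[1/4,3/4]$ consists of $48C$ cells. Call a cell *good* if the concentric open interval of length $3h$ contains no knot of $q^k$. In the shared case, require that it contain none of the shared knots. A knot spoils at most three cells, so $b$ lies in a bad cell with probability at most $1/16$. From now on, condition on $b$ lying in a given good cell $I$.

**Case i)** $\sigma=1$. Here $u_k=q^k(b)-p(b)$ is a quadratic on $I$ with second derivative $\pm g$. By (13), the conditional probability is at most $4\sqrt{2\delta/g}/h<1/16$. This proves (12).

**Case ii)** $\sigma<1$ and the network is shared. All inputs to the PLFs lie within $2\ell<h$ of $I$. On that range, $q^j(z)=s_jz+c_j$ with $s_j\ge0$, and these coefficients depend only on $I$ and $j$. With $\hat u_j:=[u_j]_{[\tau-\ell,\tau+\ell]}$,
$$u_j=(1-\sigma)s_j\hat u_{j-1}+s_jb+c_j-p(b).$$
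Define $P_j:=\prod_{r=j+1}^k(1-\sigma)s_r$, with $P_k=1$. Let $J$ be the last index in $\{0,\dots,k-1\}$ with $|u_J-\tau|\ge\ell$. It exists because $u_0\le-1/8$. Since $\hat u_r=u_r$ for $J<r<k$, we have for every $j$ with $J\le j<k$
$$u_k=P_j\hat u_j+\Pi_j(b),\qquad\Pi_j(b):=\sum_{r=j+1}^kP_r\big(s_rb+c_r-p(b)\big).\tag{14}$$
Let $j^*$ be the last index in $\{0,\dots,k-1\}$ with $P_{j^*}<1/2$, or $-1$ if there is none. Given $I$, this index is not random.

*The event $J>j^*$.* Fix $b$. Every $u_j$ is a continuous, nondecreasing, piecewise affine function of $\tau$. Up to finitely many points, $[-\ell,\ell]$ splits into finitely many intervals on which $J$ and the sign of $u_J-\tau$ are constant. On each of them $\hat u_J=\tau\pm\ell$, so (14) gives $\partial u_k/\partial\tau=P_J$. This is at least $1/2$ when $J>j^*$. By monotonicity, the set of $\tau$ with $J>j^*$ and $|u_k|\le2\delta$ has length at most $8\delta$. Its probability is at most $4\delta/\ell=1/16$.

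*The event $J\le j^*$.* Apply (14) with $j=j^*$, and write $\Pi:=\Pi_{j^*}$. Since $|P_{j^*}\hat u_{j^*}|\le\ell$, the inequality $|u_k|\le2\delta$ forces $|\Pi(b)|\le2\ell$. Let $\Sigma:=\sum_{r=j^*+1}^kP_r$. On $I$, the function $\Pi$ is a quadratic with $|\Pi''|=g\Sigma$. Using $(1-\sigma)s_rP_r=P_{r-1}$ and $p'\ge1-gh\ge1-\sigma$, we also find
$$(1-\sigma)\Pi'=\Sigma\big(1-(1-\sigma)p'\big)-1+P_{j^*}\le2\sigma\Sigma-\tfrac12.$$
If $\Sigma\le1/(8\sigma)$, then $\Pi'\le-1/4$, and $\{b\in I:|\Pi(b)|\le2\ell\}$ has length at most $16\ell\le h/16$. Otherwise, (13) bounds this length by $16\sqrt{\ell\sigma/g}=h/16$.

The bad cells and the two events contribute at most $3/16$ in total, which proves (12).

To conclude, suppose $|\check{\mathbf x}^k-\mathbf a|<\delta$. Then at least $3n/4$ coordinates satisfy $|u_k|\le2\delta$. The coordinates are independent, so by (12) and Hoeffding's inequality this has probability at most $e^{-n/2}\le1/(2K)$. A union bound over $k$ finishes the proof. □

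For the second step, define
$$\rho_+:=\max\{1,\rho\},\qquad m:=\min\{K,\ \rho_+/|1-\rho|\},$$
with $m=K$ if $\rho=1$. Summing geometric series gives
$$S_K\le m\,\rho_+^{K-1},\qquad Q_K\le\sqrt m\,\rho_+^{K-1}.\tag{15}$$

**Lemma C.2.** *Let $K\ge2$. Suppose either that $\sigma=1$ and $\rho\ge1$, or that $m>48$ and $\sigma\ge48/m$. There is a distribution of tasks satisfying Assumption 2.2 on which every network covered by Lemma C.1 has, with probability at least $1/4$,*
$$\mathrm{err}_t\gtrsim\min\big\{1,\ gh^2\sqrt{m/\sigma}\,\rho_+^{K-1}\big\}.\tag{16}$$

*Proof.* **Construction.** Let $\kappa:=1/(2m)$ if $\rho\ge1$, and $\kappa:=2/m$ if $\rho<1$. In both cases $\kappa\le1/2$. Put $w:=\min\{1,\delta\sqrt{\sigma/\kappa}\}$ and
$$\phi(v):=\begin{cases}\big[\rho\,(v-\kappa[v]_{[-w,w]})\big]_{[-1/2,1/2]},&\rho\ge1,\\[2pt] \big[(1-\kappa)v\big]_{[-1/2,1/2]},&\rho<1.\end{cases}$$
The function $\phi$ is odd, and $\phi(v)\ge\min\{1/2,(1-\kappa)v\}$ for $v\ge0$. When $\rho<1$ we have $\rho\ge1-1/m$. So in both cases
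$$\rho\ge\tfrac12,\qquad1-\sigma\le\rho-\tfrac\sigma2,\qquad0\le\phi'(v)\le\rho-\tfrac\kappa2\,\mathbb 1_{|v|\le w}\quad\text{a.e.}\tag{17}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $W(\mathbf u,s):=\chi(|\mathbf u|)\int_0^s\chi$. The Hessian of $\chi(|\mathbf u|)$ has eigenvalues $\chi''(|\mathbf u|)$ and $\chi'(|\mathbf u|)/|\mathbf u|$. Hence $\|\nabla^2W\|\le M$ for an absolute constant $M\ge2$. The second derivatives involving $s$ vanish for $|s|\ge1$.

With $v$ denoting the mean of the entries of $\mathbf y$, define
$$B(\mathbf x,v):=\frac{\kappa w^2}{2M}\,W\Big(\frac{\mathbf x-\mathbf a}{\delta},\frac vw\Big),\qquad F^\pm(\mathbf x,\mathbf y):=\Big(F^0(\mathbf x)\pm\nabla_{\mathbf x}B,\ \big(\phi(v)\pm\partial_vB\big)\mathbf 1\Big).$$
A task consists of $(\mathbf b,\boldsymbol\tau)$ and an independent uniform sign.

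Both $F^\pm$ are gradient fields. Since $\kappa w^2\le\sigma\delta^2$, the Hessian form of $B$ in any direction $(\boldsymbol\xi,\nu)$ has absolute value at most
$$\tfrac\sigma2|\boldsymbol\xi|^2+\tfrac\kappa2\,\mathbb 1_{|v|\le w}\,\nu^2.\tag{18}$$
The Jacobian of $F^0$ has eigenvalues in $[0,1-\sigma]$. By (17) and (18), the symmetric Jacobian of $F^\pm$ has eigenvalues in $[-1/2,\rho]$ almost everywhere. Thus $F^\pm$ is $\rho$-Lipschitz.

**The exact $\mathbf x$-iterates.** Consider $F^+$. The vector $\nabla_{\mathbf x}B$ is a scalar multiple of $\mathbf x-\mathbf a$, and by (18) the scalar has magnitude at most $\sigma/2$. It vanishes at $\mathbf x=\mathbf 0$, because $|\mathbf a|>\delta$. Since $p$ is $1$-Lipschitz, induction gives for $k\ge1$
$$|x_i^k-a_i|\le|z_i^k-b_i|\le2\ell(1-\sigma)(1-\sigma/2)^{k-1}.$$
In particular, these inputs stay in $[-1,1]$. Put $k_0:=1$ if $\sigma=1$. If $\sigma<1$, put $k_0:=1+\lceil12/\sigma\rceil$, which is at most $2+m/4\le m/2$. In both cases $|\mathbf x^k-\mathbf a|\le\delta/2$ for all $k\ge k_0$.

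**The exact $\mathbf y$-iterates.** We have $\mathbf y^k=v_k\mathbf 1$, where $v_0=0$ and
$$v_{k+1}=\phi(v_k)+\eta\,\chi(|\mathbf x^k-\mathbf a|/\delta)\,\chi(v_k/w),\qquad\eta:=\frac{\kappa w}{2M}.$$
Thus $0\le v_k\le1$, and Assumption 2.2 holds. For $k\ge k_0$, induction gives
$$v_k\ge\frac\eta\kappa\big(1-(1-\kappa)^{k-k_0}\big).$$
Indeed, if $v_k\le w/2$, then $v_{k+1}\ge(1-\kappa)v_k+\eta$. Otherwise $v_{k+1}\ge w/4\ge\eta/\kappa$.

Let $k_1:=k_0+\lceil m/2\rceil$. If $m\ge2$, then $k_1<m+1$. If $m<2$, then $k_1=2$. In both cases $k_1\le\min\{K,m+1\}$, and
$$v_k\ge c_1w\quad\text{for }k\ge k_1,\qquad c_1:=\frac{1-e^{-1/4}}{2M}.\tag{19}$$

We claim that
$$v_K\gtrsim\min\{1,\ w\rho_+^{K-1}\}.\tag{20}$$
For $\rho\le1$, this is (19). For $\rho>1$ we have $\rho^m\le\rho^{\rho/(\rho-1)}\le e\rho$, so (19) also suffices if $m=K$.

In the remaining case, $m=\rho/(\rho-1)$ and $\rho(1-\kappa)=(1+\rho)/2\ge1+\kappa$. Hence $v_{k+1}\ge\min\{1/2,(1+\kappa)v_k\}$. If $v_K\ge1/2$, we are done. Otherwise no earlier $v_k$ reached $1/2$, and the outer projection in $\phi$ was never active. Then, for $k_1\le k<K$,
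$$v_k\ge c_1w(1+\kappa)^{k-k_1},\qquad v_{k+1}\ge\rho v_k\big(1-\kappa\min\{1,w/v_k\}\big)\ge\rho v_k\,e^{-2\kappa w/v_k}.$$
By the first inequality, the terms $2\kappa w/v_k$ sum to at most $3/c_1$. So $v_K\ge c_1e^{-3/c_1}w\rho^{K-k_1}$. Since $\rho^{k_1-1}\le e\rho$, this proves (20).

**Comparison of the two signs.** Both $\phi$ and $B$ are odd in $v$. The exact iterates under $F^-$ are therefore $(\mathbf x^k,-v_k\mathbf 1)$, and they too satisfy Assumption 2.2.

On the other hand, $\nabla B=0$ whenever $|\mathbf x-\mathbf a|\ge\delta$. On the event of Lemma C.1, induction shows that the network has the same iterates under $F^+$ and $F^-$, with $\mathbf x$-part equal to $\check{\mathbf x}^k$. For at least one sign, its error is then at least $v_K\sqrt{n/d}\ge v_K/\sqrt3$. Together with (20), $\kappa\le2/m$ and $\delta=2^{-22}gh^2/\sigma$, this gives (16). □

*Proof of the lower bounds.* Take $g=1/(2h)$ in the Lipschitz case, so that $gh^2\asymp1/C$. Take $g=\min\{1,\tilde G\}$ in the smooth case, so that $gh^2\asymp1/C^2$.

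Suppose first that $K=1$, or that $\rho<1$ and $m\le48$. Then $S_K,Q_K\le48$. Take $\sigma=1$ and the constant maps $F=(\mathbf b,\mathbf 0)$, whose exact output is $(\mathbf a,\mathbf 0)$. By Lemma C.1, the error is at least $\delta/\sqrt3\asymp gh^2$ with probability at least $1/2$. This gives (5)–(7).

In all other cases, Lemma C.2 applies with $\sigma=1$ to arbitrary PLFs. By (15), this proves (5) and (7). It also proves (6) when $m\le48$, because then $\sqrt m\ge m/7$.

For (6) with $m>48$, take $\sigma=\max\{h,48/m\}$ and apply Lemma C.2 to shared networks. By (15),
$$h^2\sqrt{m/\sigma}\,\rho_+^{K-1}=\min\Big\{h^{3/2}\sqrt m,\ \frac{h^2m}{\sqrt{48}}\Big\}\rho_+^{K-1}\gtrsim\min\Big\{\frac{Q_K}{C^{3/2}},\frac{S_K}{C^2}\Big\}.\qquad\square$$

## D REMARKS ON THE SCOPE OF THE RESULTS

*Remark* D.1 (The hard losses). After the normalization is undone, the eigenvalues of $\alpha\nabla^2\mathcal L_t$ in App. C lie in $[1-\gamma,\,1+1/(2L)]$. For $L=\gamma=1$, the losses and the regularizer are convex and $\alpha G_2\le3/2$. This justifies the table in Sec. 1. For $L\ge1$ and $\gamma\ge5/2$, the losses satisfy $1+\alpha G_2\le\gamma$, so the lower bounds also hold in the parameterization of ZG. All hard losses have $\alpha G_2\ge1$. For the narrower class with $\alpha G_2\ll1$, the upper bounds hold but are not claimed to be optimal.

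*Remark* D.2 (Constants). Under Assumption 2.3, the numerical constant in Theorem 3.2 is about $100$ times that in (1). Its advantage for smooth operators lies in the growth with $K$. At small depth, Theorem 3.1 is the more useful bound.

## E RELATED WORK

**Learned proximal operators:** The closest work is ZG, from which the model, the error measure and the first term of (3) are taken. Spline nonlinearities in unrolled algorithms go back at least to Kamilov & Mansour (2016). Unser et al. (2024) prove that linear splines solve fitting problems with slope constraints and a second-order total-variation penalty. Lemma B.1 is in the spirit of such extreme-point results. Atchadé et al. (2025) give statistical upper bounds for unrolled PGD under a linear convergence assumption. These works do not provide minimax approximation rates in the depth.

**Inexact proximal methods:** Schmidt et al. (2011) bound the objective value under inexact proximal steps. Lauga & Vaiter (2026) treat non-vanishing errors through Lipschitz inequalities with an additive slack. Xu et al. (2026) analyze convergence with a mismatched denoiser. These analyses concern generic errors, whereas the gains here come from the structure of interpolation and from the design of the PLFs.

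**Proof techniques:** Equidistributed knots, and the resulting one-step rate $C^{-2}$ for derivatives of bounded variation, are classical (DeVore, 1998). Square-root accumulation of unbiased errors is the principle behind stochastic rounding (Connolly et al., 2021). The mean-preserving walk in Lemma B.1 adapts dependent rounding (Gandhi et al., 2006). Hiding a perturbation where an algorithm never evaluates the gradient is a standard device in oracle lower bounds (Nemirovsky & Yudin, 1983).
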